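# Two Active Bins Suffice: A Short Proof for Online Stochastic Bin Packing with Gaussian Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consolidating virtual machines with uncertain bandwidth demand leads to Stochastic Bin Packing. We consider independent normal items with nonnegative means, each of which fits into a bin alone, and an allowed violation probability of at most 1/2. For means bounded away from zero, Wang, Meng and Zhang gave an online algorithm with asymptotic ratio $(1+\epsilon)(\sqrt2+1)$. We derive a stronger guarantee from one quadratic identity and the usual pairing argument for Next Fit. An algorithm with two active bins uses at most $\frac{16}{7}OPT+2$ bins, with no $\epsilon$ and no positive lower bound on the means. With $K$ active bins, the same proof gives $\frac{8K}{4K-1}OPT+K$. We also give a separate short proof of the original bound, under its original assumptions, for the original algorithm.**

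## I. Introduction

A data center saves servers by placing many virtual machines (VMs) on each one. When the bandwidth demands of the VMs fluctuate, it is natural to model them as random variables and to let each server overflow with a small probability. Minimizing the number of servers is then the Stochastic Bin Packing problem (SBP).

Wang, Meng and Zhang [1] studied SBP for independent normal demands and violation probability at most $1/2$. Their main theorem [1, Theorem 3] assumes that every item fits into a bin alone and has mean in $(\eta,1)$, where $\eta>0$. For each $\epsilon>0$, it provides an online algorithm that produces a feasible packing into

$$\tilde B\le(1+\epsilon)(\sqrt2+1)\,OPT+\tilde M\lfloor 1/\eta\rfloor \tag{1}$$

bins. Here $\tilde M\ge1$ counts the intervals into which the means are divided, and it depends only on $\epsilon$ and $\eta$. The algorithm keeps at most $\tilde M\lfloor1/\eta\rfloor$ bins active. Its analysis uses a recursively defined grid of means and variances, a three-case estimate of a ratio of two functions, and a proof that the recursion terminates.

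In this work we show that the guarantee needs no such grid. It is enough to ask whether the suitably scaled variance of an item exceeds half of its mean, and to run Next Fit separately on the two resulting groups. The analysis replaces the curved capacity constraint by two of its chords, and a single identity supplies both inequalities that Next Fit requires. Section IV contains the whole proof.

One may also read (1) as a statement about the particular algorithm of [1]. We prove that statement too, by an independent argument, together with the bound for finitely many means [1, Theorem 1]. We do not revisit the refinement for small items [1, Theorem 2].

Section II reviews earlier proofs, and Section III fixes the model. Section IV presents the new algorithm and its analysis. Section V treats the algorithms of [1]. Section VI extends the bounds to variable-sized bins, and Section VII concludes.

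## II. Related work

### A. Stochastic Bin Packing

SBP originates with Kleinberg, Rabani and Tardos [4], and Goel and Indyk [5] treated further distributions. For normal items, two later papers improve the ratio in (1). We outline their methods from memory and use none of their results.

Breitgand and Epstein [2] obtain ratio $2+\epsilon$ online and ratio $2$ offline. They organize items by variance-to-mean ratio and rely on a structural result about optimal fractional packings (see also [6]). Grouping by this ratio is their idea, and our groups are of the same kind. Our proof needs no fractional packing and no rounding of items.

Cohen, Keller, Mirrokni and Zadimoghaddam [3] prove ratio $8/3$ for a class of online algorithms and ratio $9/4$ for First Fit. The $8/3$ argument is very short and rests on the case $K=1$ of our Lemma 1, but $8/3>\sqrt2+1$. The $9/4$ argument is the simplest earlier route that we know to a ratio below $\sqrt2+1$. It adds a bound on how full First Fit leaves its bins, treats bins with one item and bins with several items separately, and combines two lower bounds on the optimum. First Fit also keeps unboundedly many bins active, so it loses the bounded space of [1]. Our proof has one lower bound and one kind of bin, and it keeps bounded space.

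### B. Bin Packing and Linearization

Pairing consecutive bins is the classical analysis of Next Fit [7]. Packing groups separately and comparing with the optimum through weights is familiar from HARMONIC [8]. Piecewise linear approximations of the capacity constraint have been used for chance-constrained knapsack and bin packing [9], [10]. What we add is to let the same chords define both the groups and the weights. We have not found this argument in the literature.

## III. Problem Formulation

### A. Stochastic Bin Packing

A nonempty list of independent items $x_i\sim\mathcal N(\mu_i,\sigma_i^2)$, $i=1,\dots,n$, with $\mu_i\ge0$, arrives online. A set of items is *feasible* if its total size exceeds $1$ with probability at most $\alpha$, where $0<\alpha\le1/2$. Let $\Phi$ be the standard normal distribution function, and put

$$\beta=\Phi^{-1}(1-\alpha)\ge0,\qquad v_i=\beta^2\sigma_i^2 .$$

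The *load* of a set $U$ is the pair $(M,V)=\sum_{i\in U}(\mu_i,v_i)$. Since a sum of independent normal variables is normal, $U$ is feasible exactly when

$$M+\sqrt V\le1. \tag{2}$$

Every single item is assumed feasible. We write $OPT$ for the least number of feasible sets that partition the list.

### B. Next Fit Within Groups

All algorithms below assign items to groups and keep one active bin per group. An item enters the active bin of its group if (2) remains true. Otherwise that bin is closed, and the item opens a new one. The packing is therefore feasible, and *the union of two consecutive bins of one group is infeasible*.

## IV. Generic scenarios: packing along chords

Fix an integer $K\ge1$. For $j=1,\dots,K$, let

$$a_j=\frac{j-1}K,\qquad b_j=\frac jK,\qquad t_j=a_j+b_j-a_jb_j\ \ge\ b_j\ \ge\ \frac1K,$$

and define the linear function

$$\ell_j(M,V)=\frac{(a_j+b_j)M+V}{t_j}.$$

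The line $\ell_j=1$ meets the curve $M+\sqrt V=1$ at $\sqrt V=a_j$ and at $\sqrt V=b_j$.

> **Algorithm 1** Chord packing
>
> 1. Assign item $i$ to the first group $j$ that minimizes $\ell_j(\mu_i,v_i)$.
> 2. Pack each group by Next Fit.

The algorithm keeps at most $K$ bins active and runs in $O(Kn)$ time. For $K=2$ the two functions are $M+2V$ and $\frac32M+V$, so the first step merely tests whether $v_i\le\mu_i/2$.

**Lemma 1.** *Let $M,V\ge0$.*

*(i) If $M+\sqrt V\le1$, then $\ell_j(M,V)\le1$ for some $j$.*

*(ii) If $M+\sqrt V>1$, then $\ell_j(M,V)>1-\frac1{4K}$ for every $j$.*

*Proof:* Put $S=\sqrt V$. Expanding both sides gives

$$t_j\big(\ell_j(M,V)-1\big)=(a_j+b_j)(M+S-1)+(S-a_j)(S-b_j). \tag{3}$$

In (i), $S\in[0,1]$, so $S\in[a_j,b_j]$ for some $j$. For that $j$, neither term on the right is positive. In (ii), the first term is positive, and the second is at least $-\frac{(b_j-a_j)^2}4=-\frac1{4K^2}\ge-\frac{t_j}{4K}$. ■

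**Theorem 1.** *For every list as in Section III-A, Algorithm 1 produces a feasible packing into $B$ bins, where*

$$B\le\frac{8K}{4K-1}\,OPT+K. \tag{4}$$

*Proof:* Give item $i$ the weight $w_i=\min_j\ell_j(\mu_i,v_i)$. By linearity, a set with load $(M,V)$ weighs at most $\ell_j(M,V)$ for every $j$, with equality if it lies within group $j$. By Lemma 1(i), each bin of an optimal packing weighs at most $1$, so $\sum_iw_i\le OPT$.

In each group, pair the first bin with the second, the third with the fourth, and so on. This forms at least $(B-K)/2$ disjoint pairs. The union of a pair is infeasible and lies within one group, so it weighs more than $1-\frac1{4K}$ by Lemma 1(ii). Hence

$$\frac{B-K}2\Big(1-\frac1{4K}\Big)\le\sum_iw_i\le OPT. \qquad ■$$

The guarantee of [1] follows, including its additive term.

**Corollary 1.** *With $K=2$, Algorithm 1 satisfies $B\le\frac{16}7OPT+2$. If every mean lies in $(\eta,1)$, where $\eta>0$, then*

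$$B<(\sqrt2+1)\,OPT+\lfloor1/\eta\rfloor\qquad\text{and}\qquad\limsup_{n\to\infty}\frac B{OPT}\le\frac{16}7 .$$

*In particular, $B$ satisfies (1) for every $\epsilon>0$ and every $\tilde M\ge1$.*

*Proof:* The first bound is (4), and $16/7<\sqrt2+1$. If $\eta\le1/2$, then $2\le\lfloor1/\eta\rfloor$. If $\eta>1/2$, then $B\le n<2\sum_i\mu_i\le2\,OPT$. The limit follows from $OPT\ge\eta n$. ■

We remark that $K=3$ gives ratio $24/11<9/4$, and that the ratio in (4) tends to $2$ as $K$ grows. Theorem 1 thus also recovers the online ratio $2+\epsilon$ of [2]. In the other direction, one active bin cannot replace two.

**Example 1.** Let $\beta>0$, and consider items $X$, $Y$, $Z$ whose pairs $(\mu,v)$ are $(0.5,0)$, $(0.01,0.23)$ and $(0.02,0)$. Repeat the sequence $X,Z,Y,Z$ a total of $T$ times, where $T$ is a multiple of $100$. A bin holds two copies of $X$, four of $Y$, or fifty of $Z$, so $OPT\le0.79\,T$. With one active bin, each bin receives a consecutive run of the list. As $0.53+\sqrt{0.23}>1$, no such run contains both an $X$ and a $Y$. At least $2T$ bins are therefore used, and $2/0.79>\sqrt2+1$.

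## V. The original group packing algorithms

This section is independent of Section IV. It proves the bounds of [1] for the algorithms of [1]. We keep that paper's weight

$$g(\mu,v)=\mu+\frac v{1-\mu}\qquad(\mu<1,\ v\ge0)$$

and its way of counting bins. The simplification lies in replacing its Lemmas 3 and 4 by one chain of inequalities and one monotonicity observation. Throughout, all means lie in $(\eta,1)$ with $\eta>0$.

### A. The Groups

For $c\in(0,1]$ and an integer $h\ge1$, let

$$D_h(c)=\frac{\big(\max\{0,\,1-(h+1)c\}\big)^2}{h+1}.$$

The *level relative to $c$* of an item with $\mu_i\le c$ is the least $h\ge1$ such that $v_i>D_h(c)$ or $h=\lfloor1/c\rfloor$. Levels have two properties.

* An item of level $h$ has $v_i\ge D_h(c)$, because $D_{\lfloor1/c\rfloor}(c)=0$.
* Any $h$ items of level $h$ fit together. For $h=1$ this is assumed. For $h\ge2$, each has $v_i\le D_{h-1}(c)=(1-hc)^2/h$, so $M+\sqrt V\le hc+(1-hc)=1$.

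Given $\epsilon>0$, put $r=(1+\epsilon)(\sqrt2+1)$ and $c_0=1$. For $k\ge0$ and $1\le h\le\lfloor1/c_k\rfloor$, let $p_h$ be the solution $x<1$ of $g(x,D_h(c_k))=1/(hr)$, and set $c_{k+1}=\max_hp_h$. Solving the quadratic equation for $p_h$ gives exactly the recursion (17)–(20) of [1], with $c_1=1/r$.

The function $g$ is strictly increasing in each argument. Hence, for $x<1$,

$$x\ge c_{k+1}\iff h\,g\big(x,D_h(c_k)\big)\ge\frac1r\quad\text{for all }1\le h\le\lfloor1/c_k\rfloor. \tag{5}$$

Also $p_h\le1/(hr)$, with equality for $h=\lfloor1/c_k\rfloor$, so $0<c_{k+1}<1/2$.

> **Algorithm 2** Group packing [1]
>
> 1. *Finitely many means:* group items by their mean and by their level relative to that mean. *General means:* group items by the index $k$ with $\mu_i\in(c_{k+1},c_k]$ and by their level relative to $c_k$.
> 2. Pack each group by Next Fit.

These two versions are Algorithms 1 and 2 of [1]. The general version there leaves items with $\beta\sigma_i>1-c_k$ unassigned, and our definition puts them in level $1$.

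### B. The Analysis

**Lemma 2.** *For $0<c<1$ and $1\le h\le\lfloor1/c\rfloor$, we have $h\,g(c,D_h(c))\ge\sqrt2-1$. Consequently, $(c_k)$ is strictly decreasing, and $c_k\le(\sqrt2-1)(1+\epsilon)^{-k}$ for $k\ge1$.*

*Proof:* If $h=\lfloor1/c\rfloor$, then $hc>\frac h{h+1}\ge\frac12$, which suffices. Otherwise put $u=1-c$. Using $\frac h{h+1}\ge\frac12$ and $hc\ge1-u$, we get

$$h\,g(c,D_h(c))\ \ge\ hc+\frac{(u-hc)^2}{2u}\ =\ \frac{u^2+(hc)^2}{2u}\ \ge\ u+\frac1{2u}-1\ \ge\ \sqrt2-1 .$$

For fixed $D\ge0$, the quotient $g(x,D)/x=1+\frac D{x(1-x)}$ is nonincreasing on $(0,\frac12]$. So for $k\ge1$ and $x=c_k/(1+\epsilon)$, every $h$ in (5) satisfies

$$h\,g(x,D_h(c_k))\ge\frac{h\,g(c_k,D_h(c_k))}{1+\epsilon}\ge\frac1r .$$

By (5), $c_{k+1}\le c_k/(1+\epsilon)$. Finally, $c_1=(\sqrt2-1)/(1+\epsilon)<c_0$. ■

**Theorem 2.** *Consider a list as in Section III-A with all means in $(\eta,1)$, where $\eta>0$.*

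*(i) If the means take at most $m$ values, the first version of Algorithm 2 uses fewer than $(\sqrt2+1)OPT+m\lfloor1/\eta\rfloor$ bins.*

*(ii) For every $\epsilon>0$, the general version uses at most $(1+\epsilon)(\sqrt2+1)OPT+N\lfloor1/\eta\rfloor$ bins, where $N$ is the number of indices $k\ge1$ with $c_k>\eta$. Moreover,*

$$N\le\max\{0,\Lambda\},\qquad\text{where }\Lambda=-\frac{\log\big((\sqrt2+1)\eta\big)}{\log(1+\epsilon)} .$$

*Proof:* In a feasible set with load $(M,V)$, each item has $1-\mu_i\ge1-M\ge\sqrt V$. Therefore

$$\sum_{i\in U}g(\mu_i,v_i)\le M+\sqrt V\le1, \tag{6}$$

the case $V=0$ being immediate. Thus the total $g$-weight of the list is at most $OPT$.

Let $\rho=\sqrt2+1$ in (i) and $\rho=r$ in (ii). An item of level $h$ has $g$-weight at least $1/(h\rho)$, by Lemma 2 in (i) and by (5) in (ii). A closed bin of level $h$ holds at least $h$ items, so it weighs at least $1/\rho$. So does every bin of level $1$. The number of bins is thus at most $\rho\,OPT+Q$, where $Q$ counts the nonempty groups of level at least $2$.

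In (i), $Q\le m(\lfloor1/\eta\rfloor-1)$. In (ii), such a group has $k\ge1$, $c_k>\eta$ and level at most $\lfloor1/\eta\rfloor$, so $Q\le N\lfloor1/\eta\rfloor$. The bound on $N$ follows from Lemma 2. ■

In [1], $\tilde M$ is an index with $c_{\tilde M}\le\eta$, and it is estimated by $\max\{1,\Lambda\}$. The number $N$ is at most both quantities, so part (ii) gives (1) under either reading. Since $OPT\ge\eta n$, the asymptotic ratios $\sqrt2+1$ and $(1+\epsilon)(\sqrt2+1)$ follow as well.

## VI. Extension to variable-sized bins

As in [1, Section VI], suppose the optimum may choose among several capacities in $(0,1]$, including $1$, while the algorithm still uses unit bins. Let $OPT_v$ be the least total capacity of a feasible packing.

**Corollary 2.** *Theorems 1 and 2 and Corollary 1 remain true with $OPT_v$ in place of $OPT$.*

*Proof:* The optimum entered those proofs only as an upper bound on the totals of $\mu_i$, $w_i$ and $g(\mu_i,v_i)$. A bin of capacity $z\le1$ has a load with $M+\sqrt V\le z$. Its total mean is at most $z$, and so is its $g$-weight, by (6). Moreover,

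$$\frac Mz+\sqrt{\frac Vz}\le\frac{M+\sqrt V}z\le1 .$$

Lemma 1(i), applied to $(M/z,V/z)$, gives $\ell_j(M,V)\le z$ for some $j$. Hence the $w$-weight of the bin is at most $z$ too. Summing over the bins bounds all three totals by $OPT_v$. ■

## VII. Conclusion

For independent normal items with nonnegative means and violation probability at most $1/2$, the online guarantee of Wang, Meng and Zhang follows from identity (3) and the pairing of consecutive bins. Two active bins give ratio $16/7$, and additional active bins bring the ratio arbitrarily close to $2$. The bound for their own algorithm also has a short proof, whose core is one application of the inequality between the arithmetic and geometric means. We do not claim that the constants in (4) are best possible.
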